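\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}

\title{Bounding the Maximum of Non-Gaussian Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest of $n$ consecutive terms of
$X_i=\sum_{j\ge0}\psi_jZ_{i-j}$, where the innovations $Z_i$ are i.i.d.\ with
mean $0$ and variance $1$, and let $b_n$ be the upper $1/n$ quantile of $X_0$.
For Gaussian innovations, $M_n/b_n\to1$ in probability for every nonzero square
summable $\psi$. We show that an innovation law has this property if and only if
each of its two tails is rapidly varying and eventually at least $e^{-Cx^2}$.
When each tail is rapidly varying or bounded, we find the sharp rate of decay of
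$\tau_k^2=\sum_{j\ge k}\psi_j^2$ that guarantees $M_n/b_n\to1$. For bounded
innovations,
\[
\limsup_n\frac{\E M_n}{b_n}\ge\sqrt{1-\kappa},\qquad
\kappa=\liminf_k\tau_k^{2/\log^*k},
\]
where $\log^*$ is the iterated logarithm. For each $\kappa$ in $[0,1]$ there is
a process whose ratio $M_n/b_n$ converges to this bound.
\end{abstract}

\section{Introduction.}

The first order behaviour of the maximum of i.i.d.\ variables was settled by
Gnedenko \cite{Gn}. Say that a centred, nondegenerate variable $V$ has a
\emph{rapid upper tail} if it is bounded above, or if its upper tail is rapidly
varying:
\[
\Pr\{V>tx\}/\Pr\{V>x\}\to0\quad\text{as }x\to\infty,\text{ for each }t>1 .
\]
This is necessary and sufficient for the maximum of $n$ independent copies of
$V$, divided by the upper $1/n$ quantile of $V$, to tend to $1$ in probability.
The upper half of this limit holds under any dependence, by the union bound.
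The difficulty is in the lower half.

In \cite{Ha}, Hartigan bounds a Gaussian maximum from below by the maximum of
its innovations. By subsampling, he deduces that every process
\begin{equation}\label{lin}
X_i=\sum_{j\ge0}\psi_jZ_{i-j},\qquad 0<\sum\psi_j^2<\infty,
\end{equation}
with i.i.d.\ Gaussian $Z_i$ has a maximum of the same first order as that of an
i.i.d.\ series. No rate of convergence of $\sum\psi_j^2$ is needed. The innovation
argument rests on independence, so it is natural to ask how far the Gaussian
assumption can be relaxed.

Within the Gaussian class much is known. Pickands \cite{Pi} obtains the first
order limit whenever the correlations tend to zero, and Gao and Stoev \cite{GS}
treat arrays. Lopes and Yao \cite{LY} give sharp bounds for the lower tail.
Mittal and Ylvisaker \cite{MY}, and recently Li and Muirhead \cite{LM}, show
that slowly decaying correlations change the limiting distribution, although
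they leave the first order alone.

For other innovations, Rootz\'en \cite{Ro}, Davis and Resnick \cite{DR}, and
Kl\"uppelberg and Lindner \cite{KL} find limiting distributions. These are finer
than first order limits, but they require summable coefficients and regular
tails. Scheffel, Oesting and Stupfler \cite{SOS} study sums of exceedances for
non-summable coefficients that decay like a power.

The principal result here, Theorem \ref{char}, is that the Gaussian tail is
exactly the boundary for Hartigan's conclusion. Among centred innovation laws of
finite variance, the conclusion holds for all coefficients if and only if both
tails are rapidly varying and no lighter than some Gaussian tail. It follows
from a lower bound, Theorem \ref{main}, which assumes of the innovations only
Gnedenko's condition on each tail. Under the same assumption, Theorem \ref{rate}
gives the sharp rate at which $\sum\psi_j^2$ must converge when the upper tail
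is lighter. Theorems \ref{star} and \ref{starex} determine, for bounded
innovations, how large a loss can persist for all large $n$. All the results
concern the first order; we do not treat limiting distributions.

\section{General bounds}

Throughout, $Z$ and the $Z_i$ are i.i.d.\ with $\E Z=0$ and $\E Z^2=1$. The
process is \eqref{lin}, and we call $\psi$ its \emph{filter}. The statements
are unaffected by scaling, so we take $\sum\psi_j^2=1$ unless we say otherwise.
Put
\[
M_n=\max_{1\le i\le n}X_i,\qquad r_k=\E X_0X_k,\qquad
\tau_k^2=\sum_{j\ge k}\psi_j^2,
\]
\[
a_n=\min\{x:\Pr\{Z>x\}\le1/n\},\qquad b_n=\min\{x:\Pr\{X_0>x\}\le1/n\}.
\]
Both quantile sequences are nondecreasing and eventually positive, and
$\Pr\{X_0\ge b_n\}\ge1/n$. Positive constants $c,C$ may change from line to line
but never depend on $n$. We often use the fact that a centred variable of variance at
most $1$ exceeds $-2$ with probability at least $3/4$.

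Our assumption on the innovations is
\begin{equation}\tag{R}
Z\text{ and }-Z\text{ both have rapid upper tails.}
\end{equation}
Under (R), $\Pr\{\pm Z>2x\}\le\frac1{16}\Pr\{\pm Z>x\}$ for $x\ge x_0$, and so
\begin{equation}\label{pot}
\Pr\{\pm Z>tx\}\le t^{-2}\Pr\{\pm Z>x\}\qquad(t\ge2,\ x\ge x_0).
\end{equation}
In the same way all moments of $Z$ are finite. The Marcinkiewicz--Zygmund
inequality then gives
\begin{equation}\label{mz}
\Big(\E\Big|\sum c_jZ_j\Big|^k\Big)^{1/k}\le C_k\Big(\sum c_j^2\Big)^{1/2}
\qquad(k\ge2).
\end{equation}

The first bound is a form of Cram\'er's change of measure. Lowering a level by a
small fraction gains a power in the tail probability.

\begin{thm}\label{tilt}
Let $Y=\sum\zeta_j$, where the $\zeta_j$ are independent and centred,
$\sum\E\zeta_j^2\le1$, and $\zeta_j\le d$ for some $d\ge1$. For $L\ge1$ put
\[
K(t)=\log\E e^{tY},\qquad \beta(L)=\inf_{t>0}\frac{K(t)+\log L}{t}.
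\]
If $\Pr\{Y\ge y\}\ge1/L$, then $y\le\beta(L)$. If $0<\eps<\frac12$ and
$4d/\eps^3\le y\le\beta(L)$, then
\[
\Pr\{Y>(1-2\eps)y\}\ge\tfrac14L^{-1+\eps/2}.
\]
\end{thm}

\noindent Proof: The first assertion is Chernoff's bound. For the second, we
have $ty-K(t)\le\log L$ for all $t>0$, so $\lim_{t\to\infty}K'(t)\ge y$. Since
$K'(0)=0$, we may choose $t$ with $K'(t)=(1-\eps)y$. Let $Q$ be the probability
with density $e^{tY-K(t)}$. As $K\ge0$, its relative entropy is
\[
H=(1-\eps)ty-K(t)\le(1-\eps)\log L .
\]
For $x\le d$ we have $x^2e^{tx}\le x^2+dx(e^{tx}-1)$. Since
$\E e^{t\zeta_j}\ge1$, it follows that
$\E_Q\zeta_j^2\le\E\zeta_j^2+d\,\E_Q\zeta_j$. The $\zeta_j$ remain independent
under $Q$, so $\mathrm{Var}_QY\le1+dK'(t)\le2dy$. By Chebyshev's inequality, the
event $A=\{Y>(1-2\eps)y\}$ has $Q(A)\ge1-\eps/2$. The entropy inequality
$Q(A)\log(1/\Pr A)\le H+\log2$ now gives
\[
\log(1/\Pr A)\le\frac{(1-\eps)\log L+\log2}{1-\eps/2}
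\le(1-\eps/2)\log L+\log4 .\qquad\square
\]

The next bound divides the level $b_n$ between a fixed number of recent
innovations and the rest. The recent innovations supply their share at about $L$
of the $n$ times. The rest supply theirs with probability much larger than
$1/L$. The number $L$ may be far smaller than any power of $n$.

\begin{thm}\label{split}
Assume \emph{(R)} and $b_n\to\infty$, and let $0<\eps<\frac18$. There is an
integer $l\ge1$ such that, with $U=\sum_{j<l}\psi_jZ_{-j}$ and $Y=X_0-U$, there
are levels $s_n,y_n$ satisfying, for large $n$,
\[
s_n+y_n\ge(1-4\eps)b_n,\qquad L_n:=n\Pr\{U>s_n\}\to\infty,\qquad
\Pr\{Y>y_n\}\ge L_n^{-1+\eps/3}.
\]
\end{thm}

\noindent Proof: Write $b=b_n$ and $\eta=\eps^4/8$, and take $n$ large. We first
truncate $Y$. For each $i$,
\[
\tfrac34\Pr\{\psi_iZ>2b\}\le\Pr\{X_0>b\}\le1/n .
\]
For each sign that occurs among the coefficients, fix one $\psi_i$ of that sign.
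If $\psi_j$ has the same sign and $j$ is large, then
$t=\eta\psi_i/(2\psi_j)\ge2$, and \eqref{pot} gives
\[
\Pr\{\psi_jZ>\eta b\}=\Pr\{\psi_iZ>2tb\}\le C\psi_j^2/n .
\]
Hence we can fix $l$, independent of $n$, with
$\sum_{j\ge l}\Pr\{\psi_jZ>\eta b\}\le1/(2n)$.

For $j\ge l$, let $\zeta_j$ be $\min(\psi_jZ_{-j},\eta b)$ minus its mean, and put
$Y'=\sum_{j\ge l}\zeta_j$. The subtracted mean lies in $[-\psi_j^2/(\eta b),0]$.
Thus $Y'\le Y+1$ always, and $Y'\ge Y$ outside an event of probability at most
$1/(2n)$. In particular
\[
\Pr\{U+Y'\ge b\}\ge1/(2n).
\]
Also $Y'$ satisfies the assumptions of Theorem \ref{tilt} with $d=2\eta b$.

Put $V_j=\psi_jZ_{-j}$ for $j<l$, and $V_l=Y'$. Clip each $V_j$ to $[0,b]$, and
round it down to a multiple of $\eps b/(l+1)$. If $\sum V_j\ge b$, the rounded
values sum to at least $(1-\eps)b$. The number of possible rounded vectors is
bounded in $n$. So there are $u_0,\dots,u_l$, each either $0$ or at least
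$\eps b/(l+1)$, with
\begin{equation}\label{pig}
\sum_{j\le l}u_j\ge(1-\eps)b,\qquad
\prod_{j\le l}\Pr\{V_j^+\ge u_j\}\ge c/n .
\end{equation}

Take $s_n=\sum_{j<l}\big((1-\eps)u_j-2\big)$. For $j<l$ consider the ratio
\[
\Pr\{V_j>(1-\eps)u_j-2\}\big/\Pr\{V_j^+\ge u_j\}.
\]
It is always at least $3/4$, so \eqref{pig} gives
\begin{equation}\label{rest}
\Pr\{V_l^+\ge u_l\}\ge c/L_n .
\end{equation}
If $u_j=0$ for all $j<l$, then $L_n\ge(3/4)^ln$. Otherwise some such $u_j$ is at
least $\eps b/(l+1)$. Then $L_n$ is at least a constant times the corresponding
ratio, which by (R) is as large as we please for large $n$. Thus $L_n\to\infty$.

If $u_l<\eps b$, take $y_n=-2$, so that $\Pr\{Y>y_n\}\ge3/4$. Otherwise
$u_l\ge\eps b=4d/\eps^3$, and we take $y_n=(1-2\eps)u_l-1$. By \eqref{rest} and
Theorem \ref{tilt},
\[
\Pr\{Y>y_n\}\ge\Pr\{Y'>(1-2\eps)u_l\}\ge cL_n^{-1+\eps/2}.
\]
In both cases $s_n+y_n\ge(1-\eps)(1-2\eps)b-2l-2$, and the assertions follow.
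\hfill$\square$

\begin{thm}\label{upper}
Under \emph{(R)}, $b_{2n}/b_n\to1$ and $\E(M_n-b_n)^+=o(b_n)$. If $b_n$ is
bounded, then $M_n/b_n\to1$ in $L^1$.
\end{thm}

\noindent Proof: If $b_n$ is bounded, it tends to the essential supremum of
$X_0$, which is finite and positive. By ergodicity $M_n$ increases almost surely
to the same limit, and $M_n\ge X_1$. All the assertions follow in this case.

If $b_n\to\infty$, Theorem \ref{split} gives
$n\Pr\{X_0>(1-4\eps)b_{2n}\}\to\infty$. So $b_n\ge(1-4\eps)b_{2n}$ for large $n$,
and $b_{2n}/b_n\to1$. Consequently
\[
\E(M_n-b_n)^+\le n\int_{b_n}^\infty\Pr\{X_0>x\}\,dx
\le\sum_{k\ge0}2^{-k}\big(b_{2^{k+1}n}-b_{2^kn}\big)=o(b_n).\qquad\square
\]

\section{Bounds by Gaussian comparison}

The terms with small coefficients affect the maximum essentially through their
covariances. To show this we use Chatterjee's bound \cite{Ch}: if two Gaussian
vectors of dimension $N$ have equal means, and their covariance matrices differ
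by at most $\rho$ in each entry, then their expected maxima differ by at most
$2\sqrt{\rho\log N}$. We pass to Gaussian variables by Lindeberg replacement in a
smoothed maximum. Such smoothing is used in \cite{Ch,CCK}, and a randomised
replacement in \cite{DZ}. We give the proof because the bound must not depend on
the number of innovations.

\begin{thm}\label{comp}
Let $Z$ have all moments finite, and let $\gamma>0$. Let $(W_i)$ and $(W_i^*)$ be
families of linear forms in independent copies of $Z$, with a common index set of
size at most $L$. Suppose that each form has variance at most $1$, that every
coefficient has modulus at most $\delta=L^{-\gamma}$, and that the two covariance
matrices differ by at most $\rho$ in each entry. Then, for $L\ge L_0$ and all real
$x_i$,
\[
\big|\E\max_i(x_i+W_i)-\E\max_i(x_i+W_i^*)\big|\le4+2\sqrt{\rho\log L},
\]
where $L_0$ depends only on $\gamma$ and the law of $Z$.
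\end{thm}

\noindent Proof: By Chatterjee's bound it is enough to show that replacing the
innovations in $W_i=\sum_jc_{ij}Z_j$ by unit Gaussians changes the expected
maximum by at most $2$. By approximation in $L^2$ we may assume that there are
finitely many $j$. Let $c_j$ be the vector $(c_{ij})_i$, and let
$\mu_j=\max_i|c_{ij}|$. Then $\mu_j\le\delta$ and $\sum\mu_j^2\le L$. Put
\[
\lambda=\log L,\qquad f(w)=\lambda^{-1}\log\sum_ie^{\lambda(x_i+w_i)},\qquad
\pi_i=\partial f/\partial w_i .
\]
Then $0\le f(w)-\max(x_i+w_i)\le1$. The $\pi_i$ are probabilities, and
\begin{equation}\label{gibbs}
\pi_i(w+w')\le e^{2\lambda\|w'\|_\infty}\pi_i(w).
\end{equation}
The third derivative of $f$ in the direction $c_j$ is $\lambda^2$ times a third
central moment under $\pi$. Its modulus is at most
$8\lambda^2\sum_i\pi_i|c_{ij}|^3$.

Form $W(t)$ by replacing each $Z_j$, independently with probability $t$, by a unit
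Gaussian $G_j$. Let $W^j$ be $W(t)$ with its $j$th term omitted. Then
\[
\frac{d}{dt}\E f(W(t))=\sum_j\E\big[f(W^j+G_jc_j)-f(W^j+Z_jc_j)\big].
\]
Expand about $W^j$. The terms of order at most two cancel in expectation. For any
$k\ge1$, the remainder at the increment $zc_j$ is at most
\[
C\lambda^2|z|^3\Big(\sum_i\pi_i(W^j)|c_{ij}|^3+\mu_j^3(\lambda\mu_j|z|)^k\Big).
\]
Here the first term covers $\lambda\mu_j|z|\le1$, by \eqref{gibbs}, and the second
covers $\lambda\mu_j|z|>1$.

The omitted variable is independent of $W^j$ and lies in $[-2,2]$ with
probability at least $3/4$. So, once $\lambda\delta\le1$, \eqref{gibbs} gives
$\E\pi_i(W^j)\le C\,\E\pi_i(W(t))$. Summing over $j$,
\[
\Big|\frac{d}{dt}\E f(W(t))\Big|
\le C\lambda^2\delta+C_k\lambda^{k+2}\delta^{k+1}L .
\]
With $k>1/\gamma$, this is less than $1$ for large $L$. Integrating over
$0\le t\le1$ completes the proof. \hfill$\square$

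\begin{thm}\label{main}
Assume \emph{(R)}. If either
\[
r_k\log k=o(b_k^2)\qquad\text{or}\qquad\tau_k^2\log k=o(b_k^2),
\]
then $M_n/b_n\to1$ in $L^1$.
\end{thm}

\noindent Proof: By Theorem \ref{upper} we may assume $b_n\to\infty$. Since
$\E M_n\ge\E M_n^+-1$ and
\[
\E|M_n-b_n|=2\E(M_n-b_n)^++b_n-\E M_n,
\]
it is enough to show that $\liminf\E M_n^+/b_n\ge1$.

Let $\rho_{m,n}$ be the $m$th largest of $|r_1|,\dots,|r_n|$. Either hypothesis
implies
\begin{equation}\label{rho}
\rho_{m,n}\log m=o(b_n^2)\qquad\text{as }n\ge m\to\infty .
\end{equation}
For the first hypothesis, use $\rho_{m,n}\le\max_{m\le k\le n}|r_k|$. For the
second, split $r_k=\sum_j\psi_j\psi_{j+k}$ at $p=\lfloor\sqrt m\rfloor$. The terms
with $j\ge p$ contribute at most $\tau_p^2$ in modulus. The terms with $j<p$
contribute a sequence in $k$ of $\ell^2$ norm at most $\sqrt p$. So
$\rho_{m,n}\le\tau_p^2+\sqrt{p/m}$.

Fix $\eps$, and take $l$, $s=s_n$, $y=y_n$ and $L=L_n\le n$ from Theorem
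\ref{split}. Put
\[
\delta=L^{-\eps/20},\qquad m=\lceil1/\delta\rceil,\qquad
J=\{j:\ 0\le j<l\ \text{ or }\ |\psi_j|>\delta\}.
\]
For large $n$, $|J|\le2\delta^{-2}$. Call $i-J$ the \emph{window} of the time $i$.

We first choose a subsample. Call a lag \emph{bad} if it lies in $J-J$, or if it
is one of the $m$ lags in $[1,n]$ with the largest $|r_k|$. Choose each time in
$[1,n]$ independently with probability $\delta^5$. Discard a chosen $i$ if another
chosen time lies at a bad lag from it, or if
\[
\sum_{k\ne i,\ k\text{ chosen}}\ \sum_{j\in J}\psi_{i-k+j}^2>\delta^2,
\]
where $\psi_j=0$ for $j<0$. Given that $i$ is chosen, Markov's inequality shows
that it is discarded with probability at most
\[
2\delta^5(|J|^2+m)+\delta^3|J|\to0 .
\]
So some outcome retains at least $\delta^5n/2$ times. Fix a set $S$ of
$\lceil\delta^5n/2\rceil$ of them. Their windows are disjoint.

For $i\in S$ write
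\[
X_i=R_i+D_i+W_i .
\]
Here $R_i$ collects the innovations in the window of $i$, $D_i$ those in the other
windows of $S$, and $W_i$ those in no window of $S$. By construction
$\E D_i^2\le\delta^2$. Put
\[
U_i=\sum_{j<l}\psi_jZ_{i-j},\qquad S'=\{i\in S:U_i>s\},\qquad
B=\{|S'|\le L-1\}.
\]
Since $\E|S'|=|S|L/n=o(L)$, we have $\Pr B\to1$. Write $\max'$ for the maximum of
$0$ and of the values indexed by $S'$. As $D_i$ is independent of $U_i$,
\eqref{mz} gives, for $k>20/\eps$,
\begin{equation}\label{cross}
\E\,{\max}'|D_i|\le\Big(\sum_{i\in S}\Pr\{U_i>s\}\,\E|D_i|^k\Big)^{1/k}
\le C_kL^{1/k}\delta\to0 .
\end{equation}

Let $W_i^*$, $i\in S$, be independent copies of $\sum_{j\notin J}\psi_jZ_{-j}$,
built from new innovations. All coefficients of $W_i$ and $W_i^*$ have modulus at
most $\delta$. Their variances differ by $\E D_i^2\le\delta^2$. For distinct
$i,k\in S$ we have $\E R_iR_k=0$, so
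\[
|\E W_iW_k|=|r_{i-k}-\E(R_i+D_i)(R_k+D_k)|\le\rho_{m,n}+3\delta .
\]
Condition on the innovations in the windows. This fixes $S'$ and the $R_i$, and
leaves the laws of $W$ and $W^*$ unchanged. On $B$, apply Theorem \ref{comp} to
the forms indexed by $S'$ together with one zero form. Using \eqref{cross}, we get
\begin{equation}\label{key}
\E M_n^+\ge\E\big[1_B\,{\max}'(R_i+W_i^*)\big]
-5-2\sqrt{(\rho_{m,n}+3\delta)\log L}.
\end{equation}
Since $\log L\le(20/\eps)\log m$, the subtracted terms are $o(b_n)$ by
\eqref{rho}.

The pairs $(U_i,\ R_i-U_i+W_i^*)$, $i\in S$, are independent copies of $(U,Y)$. By
Theorem \ref{split}, the probability that none of them lies in
$(s,\infty)\times(y,\infty)$ is at most
\[
\exp\Big(-|S|\,\frac Ln\,L^{-1+\eps/3}\Big)
\le\exp\big(-\tfrac12L^{\eps/12}\big)\to0 .
\]
So the expectation on the right of \eqref{key} is at least
$(1-4\eps-o(1))b_n$. As $\eps$ is arbitrary, the theorem follows.
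\hfill$\square$\medskip

For Gaussian innovations $b_k^2\sim2\log k$, so both hypotheses hold for every
filter. For any law satisfying (R), Theorems \ref{upper} and \ref{main} show that
$\tau_k^2=O(1/\log k)$ is enough. This covers all filters with
$\psi_j=O(j^{-\alpha})$, $\alpha>\frac12$.

\section{Application to purely non-deterministic processes}

We now show that the rate in Theorem \ref{main} cannot be improved. The remote
past contributes a nearly Gaussian term that hardly changes between times $1$ and
$n$. A common term of this kind also drives the limit laws of \cite{MY}. If its
variance is $v$, it forces $b_n$ up to order $\sqrt{v\log n}$, but adds only
$O(\sqrt v)$ to $M_n$. When the innovations have light tails, it can dominate
$b_n$ even though $v\to0$.

\begin{thm}\label{rate}
Assume \emph{(R)}, and let $\omega_k$ be positive and nonincreasing.
\begin{enumerate}
\item[(a)] If $\omega_k=O(a_k^2/\log k)$, then $M_n/b_n\to1$ in $L^1$ for every
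filter that has a positive coefficient and satisfies $\tau_k^2=o(\omega_k)$.
\item[(b)] Otherwise there is a positive nonincreasing filter with
$\tau_k^2=o(\omega_k)$ and $\liminf\E|M_n|/b_n=0$.
\item[(c)] If $a_k^2=o(\log k)$, there is a positive nonincreasing filter with
$M_n/b_n\to0$ in $L^1$.
\end{enumerate}
\end{thm}

\noindent Proof: If $\psi_i>0$, then $\Pr\{X_0>\psi_ia_n-2\}\ge3/(4n)$, so
$b_{2n}\ge\psi_ia_n-2$. By Theorem \ref{upper}, $a_n=O(b_n)$. Now (a) follows from
Theorem \ref{main}.

For (b) and (c) we drop the normalisation of $\psi$. Take large integers $N_q$ with
$N_{q+1}\ge2N_q$, and numbers $v_q>0$ with $\sum\sqrt{v_q}<\infty$. Define
\[
X_i=\sum_{q\ge1}\sqrt{v_q}\,T_i^q,\qquad
T_i^q=N_q^{-1/2}\sum_{0\le j<N_q}Z_{i-j},\qquad
A_l=\sum_{q<l}\sqrt{v_qN_q}.
\]
The filter is positive and nonincreasing, and
$\tau_k\le\sum_{q:N_q>k}\sqrt{v_q}$. We need three estimates.

First, if $n\le N_q$, each $T_i^q$ with $1\le i\le n$ is $N_q^{-1/2}$ times a
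difference of partial sums of one fixed list of $2N_q$ innovations. Doob's
inequality gives
\begin{equation}\label{e1}
\E\max_{i\le n}|T_i^q|\le C\qquad(n\le N_q).
\end{equation}
Second, Theorem \ref{upper} for the i.i.d.\ series $Z_i$ gives
\begin{equation}\label{e2}
\E\max_{i\le n}\Big(\sum_{q<l}\sqrt{v_q}\,T_i^q\Big)^+
\le A_l\,\E\max_{-n<i\le n}Z_i^+\le CA_la_n\qquad(n\ge N_l).
\end{equation}
Third, $\psi_j$ is constant and at least $\sqrt{v_q/N_q}$ on the range
$N_q/2\le j<N_q$. For an integer $1\le k\le\log N_q$, divide this range into $k$
groups, each of size at least $N_q/(3k)$. Since $1-\Phi(1)>e^{-2}$, the central
limit theorem shows that, for large $N_q$, the innovations in a group sum to more
than the square root of its size with probability at least $e^{-2}$. Hence
\begin{equation}\label{e3}
\Pr\Big\{\sum_{N_q/2\le j<N_q}\psi_jZ_{-j}>\sqrt{kv_q/3}\Big\}\ge e^{-2k}.
\end{equation}

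In (b), $\omega_k\log k/a_k^2$ is unbounded. So we can choose the $N_l$ in turn,
with $v_l=4^{-l}\omega_{N_l}$, to satisfy
\[
\sqrt{v_l\log N_l}\ge l(1+A_l)(1+a_{N_l}).
\]
Then $\tau_k\le\sqrt{\omega_k}\sum_{q:N_q>k}2^{-q}=o(\sqrt{\omega_k})$. Let $n=N_l$.
By \eqref{e1} and \eqref{e2}, $\E|M_n|\le C(1+A_la_n)$. Apply \eqref{e3} with $q=l$
and $k=\lfloor\frac14\log n\rfloor$. The event there has probability at least
$n^{-1/2}$. The other terms of $X_0$ are independent of it, and their sum exceeds
$-C$ with probability at least $3/4$. Thus $b_n\ge c\sqrt{v_l\log n}-C$, and
$\E|M_n|/b_n=O(1/l)$.

In (c), take $v_l=l^{-4}$, and choose $N_l\ge e^{8l}$ so that
\[
\sqrt{v_l\log n}\ge(1+A_l)(1+a_n)\qquad\text{for all }n\ge N_l .
\]
The hypothesis gives $\Pr\{Z>x\}\le e^{-x^2}$ for large $x$. So
$\E e^{tZ}\le e^{Ct^2}$ for $t\ge0$, and
$\E\max_{i\le n}(T_i^l)^+\le C\sqrt{\log n}$. Let $N_l\le n<N_{l+1}$. With
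\eqref{e1} and \eqref{e2} we get $\E|M_n|\le C\sqrt{v_l\log n}$. Apply \eqref{e3}
for $q=l+1,\dots,2l$, with $k=\lfloor\log n/(4l)\rfloor$. These $l$ events are
independent, and occur together with probability at least $n^{-1/2}$. As before,
\[
b_n\ge l\sqrt{kv_{2l}/3}-C\ge c\sqrt{l\,v_l\log n}-C .
\]
So $\E|M_n|/b_n=O(l^{-1/2})$. \hfill$\square$\medskip

For example, if (R) holds and $-\log\Pr\{Z>x\}$ is of order $x^p$ with $p>2$, the
critical rate for $\tau_k^2$ is $(\log k)^{2/p-1}$.

The examples are genuine Wold decompositions. For a positive nonincreasing filter,
\[
(1-z)\sum_{j\ge0}\psi_jz^j=\sum_{j\ge1}(\psi_{j-1}-\psi_j)(1-z^j)
\]
has positive real part in the unit disc. So $\sum\psi_jz^j$ is an outer function,
and $\psi_0Z_i$ is the error in predicting $X_i$ from its past.

\begin{thm}\label{char}
For a law with $\E Z=0$ and $\E Z^2=1$, the following are equivalent.
\begin{enumerate}
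\item[(a)] For every nonzero square summable filter, $M_n/b_n\to1$ in probability.
\item[(b)] For both $V=Z$ and $V=-Z$, there is a $C$ with
$\Pr\{V>x\}\ge e^{-Cx^2}$ for all large $x$, and
$\Pr\{V>tx\}/\Pr\{V>x\}\to0$ for each $t>1$.
\end{enumerate}
\end{thm}

\noindent Proof: We have $a_n>x$ exactly when $\Pr\{Z>x\}>1/n$. So the lower bound
on the tail of $Z$ in (b) is equivalent to $\log n=O(a_n^2)$, and similarly for
$-Z$.

Assume (b). After changing the signs of both $Z$ and $\psi$ if necessary, the
filter has a positive coefficient. Theorem \ref{rate}(a) with $\omega_k=1$ gives
(a).

Assume (a). The filters $(\pm1,0,0,\dots)$ and Gnedenko's theorem give (R).
Theorem \ref{rate}(b) with $\omega_k=1$, applied to $Z$ and to $-Z$, gives the two
lower bounds. Both tails are then unbounded, so by (R) they are rapidly varying.
\hfill$\square$

\section{Application to bounded innovations}

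The failure in Theorem \ref{rate}(b) is shown only along a sparse sequence of $n$.
We now see that a loss at all large $n$ requires far slower convergence of
$\sum\psi_j^2$. In this section $|Z|\le d$, so (R) holds and $d\ge1$. Let
$\log^*k$ be the number of times the logarithm must be applied to $k$ to reach a
value at most $1$, and put
\[
\kappa(\psi)=\liminf_{k\to\infty}\tau_k^{2/\log^*k}\in[0,1].
\]
For a set $J$ of indices, put
\[
\Lambda(x)=\log\E e^{xZ},\qquad K_J(t)=\sum_{j\in J}\Lambda(t\psi_j),\qquad
\beta_J(n)=\inf_{t>0}\frac{K_J(t)+\log n}{t}.
\]
We omit $J$ when it is the set of all indices. We have
\begin{equation}\label{lam}
0\le\Lambda(x)\le\min(d|x|,\ d^2x^2/2),\qquad
\Lambda(x)\sim x^2/2\ \text{ as }x\to0 .
\end{equation}
Since $K_J(t)/t$ is nondecreasing, restricting the infimum to $t\le\log n$ raises
it by at most $1$.

The following is Hartigan's subsampling argument \cite{Ha}, with the most recent
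innovations replaced by an arbitrary window.

\begin{thm}\label{sub}
Let $Z$ be bounded. Then $b_n\le\beta(n)$, and $b_n\sim\beta(n)$ if
$\beta(n)\to\infty$. Suppose that, along a sequence of $n$, finite sets $J=J_n$
satisfy $\log|J|=o(\log n)$ and $\beta_J(n)\to\infty$. Then along that sequence,
\[
\Pr\{M_n>(1-\eps)\beta_J(n)\}\to1\qquad\text{for each }\eps>0 .
\]
\end{thm}

\noindent Proof: The assertions about $b_n$ follow from Theorem \ref{tilt} with
$L=n$.

Choose greedily at least $n/|J|^2$ times $i\in[1,n]$ with disjoint windows $i-J$.
For these times the sums $R_i=\sum_{j\in J}\psi_jZ_{i-j}$ are independent. By
Theorem \ref{tilt}, the number of them exceeding $(1-2\eps)\beta_J(n)$ is binomial
with mean $\mu\ge n^{\eps/2}/(4|J|^2)\to\infty$. Now $X_i-R_i$ is independent of
$R_i$ and has variance at most $1$. So the number of these exceedances at which
$X_i-R_i<-\eps\beta_J(n)$ has mean $o(\mu)$. With probability tending to $1$ the
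first number is larger than the second, and then $M_n>(1-3\eps)\beta_J(n)$.
\hfill$\square$

\begin{thm}\label{star}
For bounded $Z$ and every filter,
\[
\limsup_{n\to\infty}\E M_n/b_n\ge\sqrt{1-\kappa(\psi)} .
\]
\end{thm}

\noindent Proof: We may assume $\kappa(\psi)<1$ and, by Theorem \ref{upper},
$b_n\to\infty$. Then infinitely many coefficients are nonzero. Fix
$\kappa(\psi)<\theta<1$ and $0<\sigma<\sqrt{1-\theta}$. Let $J(k)$ index the $k$
coefficients of largest modulus, with ties broken in a fixed order, and put
\[
u_k=\sum_{j\notin J(k)}\psi_j^2,\qquad g(m)=\lceil(\log m)^5\rceil .
\]
Then $0<u_k\le\tau_k^2$. We claim that
\begin{equation}\label{gap}
u_m\le\theta\,u_{g(m)}\qquad\text{for infinitely many }m .
\end{equation}
Suppose instead that $u_m>\theta u_{g(m)}$ for all $m>m_0$. There is an $x_0>1$ such
that $x\ge x_0$ and $m\le x^6$ imply $g(m)\le(\log x)^6$. We may take
$m_0\ge x_0^6$. Iterating $g$ then brings any $m$ to a value at most $m_0$ within
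$\log^*m$ steps. Hence $\tau_m^2\ge u_m\ge\theta^{\log^*m}u_{m_0}$, which
contradicts $\kappa(\psi)<\theta$.

For $m$ satisfying \eqref{gap}, take $k=g(m)$, $J=J(m)$ and
$n=\lfloor\exp((\log m)^2)\rfloor$. Then $\log|J|=o(\log n)$. If $t\le\log n$ and
$j\notin J(k)$, then $|t\psi_j|\le k^{-1/2}\log n\to0$. So for large $m$, uniformly
in such $t$, \eqref{lam} and \eqref{gap} give
\begin{align*}
K_J(t)&\ge K_{J(k)}(t)+(1-o(1))(1-\theta)\,t^2u_k/2,\\
K(\sigma t)&\le K_{J(k)}(t)+(1+o(1))\,\sigma^2t^2u_k/2 .
\end{align*}
Thus $K_J(t)\ge K(\sigma t)$ for $t\le\log n$, and
\[
\beta_J(n)+1\ge\inf_{t>0}\frac{K(\sigma t)+\log n}{t}=\sigma\beta(n)\ge\sigma b_n .
\]
Theorem \ref{sub} and $\E M_n\ge\E M_n^+-1$ give $\limsup\E M_n/b_n\ge\sigma$. Let
$\sigma$ approach $\sqrt{1-\kappa(\psi)}$. \hfill$\square$

\begin{thm}\label{starex}
For every bounded $Z$ and every $\kappa\in[0,1]$, there is a nonnegative
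nonincreasing filter with $\kappa(\psi)=\kappa$ and
\[
M_n/b_n\to\sqrt{1-\kappa}\quad\text{in }L^1 .
\]
\end{thm}

\noindent Proof: For $\kappa=0$ take the i.i.d.\ series. For $\kappa>0$ we use a
smooth version of $\log^*$. Put $h(x)=x-1$ on $[0,1]$, and $h(x)=1+h(\log x)$ for
$x>1$. Then $h-\log^*$ is bounded. From $h'(x)=h'(\log x)/x$ for $x>1$, we see that
$h'$ is positive, continuous and nonincreasing, and tends to $0$. Taking
logarithms three times shows that, as $x,y\to\infty$,
\begin{equation}\label{flat}
h(x)-h(y)\to0\quad\text{if }\log\log x\text{ and }\log\log y
\text{ are of the same order.}
\end{equation}
On $[1,\infty)$, let $w=\kappa^h$ if $\kappa<1$, and $w=1/(1+h)$ if $\kappa=1$. The
function $w$ is convex and decreases from $1$ to $0$. So
\[
\psi_j=\sqrt{w(j+1)-w(j+2)}
\]
is positive and nonincreasing, with $\tau_k^2=w(k+1)$ and $\kappa(\psi)=\kappa$.

Put $v=w(\log n)$ and $B_n=\sqrt{2v\log n}$. Note that $1/v=(\log n)^{o(1)}$. Let
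\[
k_0=\lceil(\log n)^{1/2}\rceil,\qquad k_1=\lceil(\log n)^3\rceil,\qquad
m=\lceil e^{\sqrt{\log n}}\rceil .
\]
By \eqref{flat} and $h(n)=1+h(\log n)$,
\begin{equation}\label{scales}
\tau_{k_0}^2\sim\tau_{k_1}^2\sim v,\qquad \tau_m^2\sim\tau_{n^3}^2\sim\kappa v .
\end{equation}

Let $N$ be $m$, $n^3$ or $\infty$, with $\tau_\infty=0$, and let $t\le\log n$. We
estimate $K_{[0,N)}(t)$ by \eqref{lam}. The terms with $j<k_0$ contribute at most
$td\sqrt{k_0}=t\,o(B_n)$. Those with $k_0\le j<k_1$ contribute $t^2o(v)$. For
$j\ge k_1$ we have $t\psi_j\le tk_1^{-1/2}\to0$. So, uniformly in $t\le\log n$,
\[
K_{[0,N)}(t)=\tfrac12t^2\big(v-\tau_N^2+o(v)\big)+t\,o(B_n).
\]
It follows that
\begin{equation}\label{betaN}
\beta_{[0,N)}(n)=\sqrt{2(v-\tau_N^2)\log n}+o(B_n).
\end{equation}
For the lower bound in \eqref{betaN}, use the inequality of arithmetic and
geometric means. For the upper bound, take $t^2=2\log n/(v-\tau_N^2+\eps v)$ and
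let $\eps\to0$.

With $N=\infty$, Theorem \ref{sub} gives $b_n\sim B_n$. With $N=m$, Theorem
\ref{sub}, \eqref{scales} and $M_n\ge X_1$ give
\begin{equation}\label{low}
\E\big(\sqrt{1-\kappa}-M_n/B_n\big)^+\to0 .
\end{equation}
(For $\kappa=1$ only $M_n\ge X_1$ is needed.)

Finally take $N=n^3$, and write $X_i=R_i+Y_i$, where $Y_i$ collects the terms with
$j\ge N$. Jensen's inequality gives $\E\max_{i\le n}R_i\le\beta_{[0,N)}(n)$. Since
the filter is monotone,
\[
|Y_{i+1}-Y_i|\le d\Big(\psi_N+\sum_{j\ge N}(\psi_j-\psi_{j+1})\Big)
=2d\psi_N\le2dn^{-3/2}.
\]
Hence $\E\max_{i\le n}Y_i\le2dn^{-1/2}$. By \eqref{scales} and \eqref{betaN},
$\E M_n\le(\sqrt{1-\kappa}+o(1))B_n$. Together with \eqref{low}, this proves
convergence in $L^1$. \hfill$\square$\medskip

Thus, for purely non-deterministic linear processes driven by fair coin tosses,
$M_n/b_n$ can converge to any number in $[0,1]$. With Gaussian innovations and the
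same filters, and therefore the same correlations, the limit is always $1$.

\begin{thebibliography}{99}

\bibitem{Ch}
\textsc{Chatterjee, S.} (2005).
An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem{CCK}
\textsc{Chernozhukov, V., Chetverikov, D.} and \textsc{Kato, K.} (2013).
Gaussian approximations and multiplier bootstrap for maxima of sums of
high-dimensional random vectors. \textit{Ann. Statist.} \textbf{41} 2786--2819.

\bibitem{DR}
\textsc{Davis, R. A.} and \textsc{Resnick, S. I.} (1988).
Extremes of moving averages of random variables from the domain of attraction of
the double exponential distribution. \textit{Stochastic Process. Appl.}
\textbf{30} 41--68.

\bibitem{DZ}
\textsc{Deng, H.} and \textsc{Zhang, C.-H.} (2020).
Beyond Gaussian approximation: bootstrap for maxima of sums of independent random
vectors. \textit{Ann. Statist.} \textbf{48} 3643--3671.

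\bibitem{GS}
\textsc{Gao, Z.} and \textsc{Stoev, S.} (2020).
Fundamental limits of exact support recovery in high dimensions.
\textit{Bernoulli} \textbf{26} 2605--2638.

\bibitem{Gn}
\textsc{Gnedenko, B. V.} (1943).
Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire.
\textit{Ann. of Math.} \textbf{44} 423--453.

\bibitem{Ha}
\textsc{Hartigan, J. A.} (2013).
Bounding the maximum of dependent random variables. arXiv:1312.1207.

\bibitem{KL}
\textsc{Kl\"uppelberg, C.} and \textsc{Lindner, A.} (2005).
Extreme value theory for moving average processes with light-tailed innovations.
\textit{Bernoulli} \textbf{11} 381--410.

\bibitem{LM}
\textsc{Li, J.} and \textsc{Muirhead, S.} (2026).
The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

\bibitem{LY}
\textsc{Lopes, M. E.} and \textsc{Yao, J.} (2018).
A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods
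in high dimensions. arXiv:1809.08539.

\bibitem{MY}
\textsc{Mittal, Y.} and \textsc{Ylvisaker, D.} (1975).
Limit distributions for the maxima of stationary Gaussian processes.
\textit{Stochastic Process. Appl.} \textbf{3} 1--18.

\bibitem{Pi}
\textsc{Pickands, J.} (1967).
Maxima of stationary Gaussian processes.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{7} 190--223.

\bibitem{Ro}
\textsc{Rootz\'en, H.} (1986).
Extreme value theory for moving average processes.
\textit{Ann. Probab.} \textbf{14} 612--652.

\bibitem{SOS}
\textsc{Scheffel, I., Oesting, M.} and \textsc{Stupfler, G.} (2025).
Central limit theory for Peaks-over-Threshold partial sums of long memory linear
time series. arXiv:2506.20789.

\end{thebibliography}
\end{document}
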